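# Learning Concave Likelihood Models in Polynomial Time from a Near-Optimal Number of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution learning for $d$-parameter models whose log-likelihood is concave in the parameter. Examples include logistic regression, softmax regression and autoregressive linear models. Maximum likelihood is efficient for these models, but its guarantees depend on the size of the weights and features and on the sequence length $H$. We show that this dependence is real: with well-specified data and binary tokens, maximum likelihood can need $\Omega(dH/\epsilon^2)$ samples to reach Hellinger error $\epsilon$.

Our main result is a polynomial-time learner that needs only $O(d(\log^* d)^3/\epsilon^2)$ samples for every well-specified concave likelihood model. Here $\log^*$ is the iterated logarithm. The bound does not involve norms, sequence length or vocabulary size, and it is optimal up to the factor $(\log^* d)^3$. We apply it to next-token prediction and to imitation learning with unknown dynamics.

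## 1 Introduction

Models with a concave log-likelihood are popular because convex programming fits them quickly. Large weights or features cost little running time, since only their bit length matters. Standard analyses, however, also charge that bit length to the sample size. We ask whether an efficient learner has to pay it there.

### 1.1 Concave Likelihood Models

**Definition 1 (Concave Likelihood Model).** A model of dimension $d$ and scale $B\ge3$ consists of:

- a closed convex set $\Theta\subset\mathbb R^d$ lying between the origin-centered balls of radii $1/B$ and $1$;
- a function $\ell(\theta,z)$ that is measurable in $z$, and concave and $B$-Lipschitz in $\theta$;
- a measure $\mu$ such that $P_\theta=e^{\ell(\theta,\cdot)}\mu$ is a probability distribution for every $\theta\in\Theta$.

The learner receives i.i.d. samples from $P=P_{\theta^*}$ for an unknown $\theta^*\in\Theta$. It can evaluate $\ell$ and its supergradients, and it has a separation oracle for $\Theta$. It does not know $\mu$, which may therefore contain an arbitrary distribution of covariates. Error is measured by the squared Hellinger distance $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

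We call an algorithm *efficient* if its number of oracle calls and arithmetic operations is polynomial in $d$, the sample size and $\log B$.

### 1.2 Efficient Learning Without Dependence on Scale

Our main example is the autoregressive linear model. Given a prompt $x$, it generates tokens $y_1,\dots,y_H$ from a vocabulary $\mathcal A$ according to

$$\pi_\theta(y_j\mid x,y_{<j})\propto\exp\langle\theta,\phi(x,y_{\le j})\rangle, \tag{1}$$

where $\phi$ is a known feature map.

Under norm bounds, maximum likelihood learns (1) efficiently from $\widetilde O(d/\epsilon^2)$ samples [9, 16]. The hidden factor comes from covering the parameter set and is logarithmic in the scale, so it is as large as the bit length of the model. For deterministic generators, sample bounds with no dependence on $H$ are known [12, 13]. Li [13] lists randomized policies and efficient algorithms among the remaining open directions.

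We address both for (1), and for all of Definition 1: *is there an efficient learner whose sample size is nearly $d/\epsilon^2$, whatever the scale?*

### 1.3 Our Contributions

We answer this question positively. Define the *deficit* of $\theta$ at $z$ and its tail by

$$\Delta_\theta(z)=\ell(\theta^*,z)-\ell(\theta,z),\qquad \mathrm{Cov}_D(\theta)=P(\Delta_\theta(z)>D).$$

The tail is the coverage profile of [5], written on a logarithmic scale. Logarithms are natural, and we take $\log^*d\ge1$. We first make the deficit constant on half of the distribution.

**Theorem 1 (Constant Coverage).** There are an absolute constant $C$ and an efficient algorithm with the following property. For every concave likelihood model and $\delta\in(0,1/2]$, it uses $O(d(\log^*d)^3\log(1/\delta))$ samples and returns $\hat\theta\in\Theta$ with $\mathrm{Cov}_C(\hat\theta)\le1/2$, with probability at least $1-\delta$.

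Sums of concave functions are concave, so Theorem 1 also applies to blocks of samples. This gives our main result.

**Theorem 2 (Hellinger Error).** There is an efficient algorithm with the following property. For every concave likelihood model and $\epsilon,\delta\in(0,1/2]$, it uses

$$O\!\left(\frac{d\,(\log^*d)^3\log(1/\delta)}{\epsilon^2}\right)$$

samples and returns $\hat\theta\in\Theta$ with $h(P,P_{\hat\theta})\le\epsilon$, with probability at least $1-\delta$.

It is classical that $\Omega(d/\epsilon^2)$ samples are necessary, already for $d$ independent coins. Maximum likelihood can be much worse than this.

**Theorem 3 (Maximum Likelihood Lower Bound).** There are absolute constants $c,H_0>0$ such that the following holds for all $n\ge d\ge2$ and $H\ge H_0$. There is a well-specified model (1), with two tokens and $\log B=O(H+\log n)$, in which with probability at least $1/50$ every maximum likelihood estimate from $n$ samples has

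$$h^2(P,P_{\hat\theta})\ge c\min\{1,dH/n\}.$$

| Model class | Method | Samples | Efficient | Reference |
|---|---|---|---|---|
| Autoregressive linear | Maximum likelihood | $\widetilde O(d/\epsilon^2)$, depends on scale | Yes | [9, 16] |
| Regression in a one-parameter exponential family | $\rho$-estimator | $O(d\log(1/\epsilon)/\epsilon^2)$ | No guarantee | [2] |
| Autoregressive linear | Maximum likelihood | $\Omega(dH/\epsilon^2)$ in the worst case | Yes | **Thm. 3** |
| Any concave likelihood | This paper | $O(d(\log^*d)^3/\epsilon^2)$ | Yes | **Thm. 2** |

*Table 1: Samples needed for Hellinger error $\epsilon$ at a small constant failure probability.*

The learner works by estimating the true log-likelihoods of the sample points. Any feasible vector of rounded log-likelihood thresholds is met by a parameter that only $d$ of the samples determine. There are few such parameters, so they cannot overfit the other samples by much. Serious overfitting is thus confined to $d$ samples that we can identify and set aside. This yields a cutting plane method that reduces deficits from $D$ to $O(\log^3D)$, which we then iterate.

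### 1.4 Applications

Section 5 gives an efficient learner for (1) whose sample size is independent of $H$, $|\mathcal A|$ and all norms. The same algorithm imitates a linear softmax expert in an unknown Markov decision process, using only logged trajectories.

### 1.5 Related Work

The closest efficient guarantees are the maximum likelihood bounds of Foster, Block and Misra [9] and Rohatgi et al. [16]. Norm-free bounds are available through $\rho$-estimators [1], which solve a min-max problem over bounded transforms of likelihood ratios. Baraud and Chen [2] apply them to regression in exponential families. Doron-Arad, Mehalel and Mossel [8] apply them to logistic autoregressive models, with bounds logarithmic in the sequence length.

Daniely and Shalev-Shwartz [6] show that compression outperforms general empirical risk minimization for noiseless multiclass linear prediction. Diakonikolas, Kane and Tzamos [7] remove bit complexity from the sample size of efficient learners for halfspaces with Massart noise.

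Several of our tools are known.

- A convex program in $\mathbb R^d$ has at most $d$ supporting constraints [4], and short descriptions imply generalization [14].
- Bora et al. [3] and Gajjar and Musco [10] obtain norm-free embeddings by splitting a nonlinearity into finitely many pieces and taking a union bound over the resulting arrangement. We count in this way for clipped likelihood ratios.
- Inserting a test point into the training set is familiar from conformal prediction [17] and from [15].
- Tournaments based on coverage appear in [5].

The main new ingredient is the cutting plane method of Lemma 3.

## 2 Canonical Points

We begin by describing parameters with few samples. Fix $z_1,\dots,z_m$ and write $\ell_i=\ell(\cdot,z_i)$. For thresholds $t_i\in\mathbb R\cup\{-\infty\}$ and $I\subseteq[m]$, let $\theta[I,t]$ be the point of least norm in

$$\{\theta\in\Theta:\ell_i(\theta)\ge t_i\text{ for all }i\in I\},$$

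or $0$ if this set is empty.

We use the ellipsoid method [11] in the following form. Suppose a convex subset of the unit ball contains a ball of radius $r$, and a convex function varies by at most $M$ on it. Given separation and subgradient oracles, a feasible point within $\tau$ of the minimum value can be found in time $\mathrm{poly}(d,\log(M/r\tau))$.

**Lemma 1.** Suppose some $\theta\in\Theta$ has $\ell_i(\theta)\ge t_i+1$ for all $i$. Then we can efficiently find a set $I$ of at most $d$ indices with finite thresholds such that

$$\ell_i(\theta[I,t])\ge t_i-1\quad\text{for all }i\in[m].$$

We can also efficiently find a point of $\Theta$ within distance $1/B$ of $\theta[I,t]$.

*Proof.* Let $S_0$ be the set of indices with finite thresholds, and put $\nu(S)=\|\theta[S,t]\|^2$ for $S\subseteq S_0$.

The constraint sets indexed by $S$ have a common point, but none in the open ball of radius $\sqrt{\nu(S)}$. By Helly's theorem, that ball and at most $d$ of the constraint sets already have empty intersection in $\Theta$. So if $|S|>d$, some index can be deleted without changing $\nu$.

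Every feasible region contains the points $(1-\frac1{2B})\theta+\frac1{2B}\theta'$ with $\|\theta'\|\le1/B$, and these form a ball of radius $1/(2B^2)$. We can therefore efficiently compute a feasible point whose squared norm is at most $\nu(S)+\tau$, where $\tau=1/(mB^2)$.

Starting from $S_0$, repeatedly delete the index whose removal leaves the largest computed value, until at most $d$ indices remain. Each deletion lowers $\nu$ by at most $\tau$. The final set $I$ thus has $\nu(I)\ge\nu(S_0)-B^{-2}$.

Any $\theta'$ that is feasible for $I$ satisfies $\|\theta'-\theta[I,t]\|^2\le\|\theta'\|^2-\nu(I)$. Hence both $\theta[S_0,t]$ and the point computed for $I$ are within $1/B$ of $\theta[I,t]$. The Lipschitz bound gives the displayed inequality. ∎

A *menu* is a fixed list of $r$ functions of $z$. A point $\theta[I,t]$ is *canonical* for the menu if $|I|\le d$ and, for each $i\in I$, the threshold $t_i$ is the value of a menu function at $z_i$. Its *label* consists of $I$ and these choices of functions. For $m\ge d$ there are at most $N=(emr/d)^d$ labels.

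**Lemma 2.** Let $z_1,\dots,z_m$ be i.i.d. from $P$, with $m\ge2d$, and fix a menu.

(a) Let $W$ be the maximum over all labels of $\sum_{i\notin I}(-\Delta_{\theta[I,t]}(z_i))_+$. Then $\mathbb E e^W\le N2^m$.

(b) Fix a set of *bad* pairs $(\theta,z)$. Let $p(\theta)=P((\theta,z)\text{ is bad})$, and let $k(\theta)$ count the indices $i$ with $(\theta,z_i)$ bad. Any canonical point $\tilde\theta$, chosen in any way from the data, satisfies

$$\mathbb E\,p(\tilde\theta)\le\frac{4\,(\mathbb E\,k(\tilde\theta)+\log N)}{m}.$$

*Proof.* Fix a label and condition on $(z_i)_{i\in I}$. This fixes $\theta=\theta[I,t]$ and leaves the other samples i.i.d.

For (a), we have $\mathbb E e^{-\Delta_\theta}=1$, so $\mathbb E e^{(-\Delta_\theta)_+}\le2$. Multiply over $i\notin I$ and sum over labels.

For (b), a Bernoulli variable $X$ with mean $p$ has $\mathbb Ee^{-X}\le e^{-p/2}$. Thus $\mathbb E\exp((m-d)p(\theta)/2-k(\theta))\le1$. Summing over labels and using Jensen's inequality, the maximum of the exponent has expectation at most $\log N$. Finally, $m-d\ge m/2$. ∎

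## 3 Learning with Constant Coverage

**Theorem 1 (restated).** An efficient algorithm finds $\hat\theta$ with $\mathrm{Cov}_C(\hat\theta)\le1/2$, with probability at least $1-\delta$, from $O(d(\log^*d)^3\log(1/\delta))$ samples.

The algorithm runs in rounds. A round starts from a parameter $\theta_0\in\Theta$ and a bound $D\ge3$, and it uses fresh samples. Its target is the clipped log-likelihood

$$v^*(z)=\min\{\ell(\theta^*,z),\ \ell(\theta_0,z)+D\}.$$

This equals $\ell(\theta^*,z)$ except with probability $\mathrm{Cov}_D(\theta_0)$. Write $v_i^*=v^*(z_i)$. For a sufficiently large absolute constant $C_1\ge1$, set

$$\gamma=1/\log D,\qquad\Lambda=C_1m\log D,\qquad s=4C_1\log^3D.$$

Then $\gamma^2sm=4\Lambda$ and $(\Lambda+1)/s\le\gamma m$. We first estimate $v^*$ on the sample itself.

**Lemma 3.** For $m\ge2d$, an efficient algorithm maps $m$ samples to values $a_1,\dots,a_m\in\mathbb R\cup\{-\infty\}$ such that

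$$\mathbb E\sum_i(a_i-v_i^*)_+\le\Lambda,\qquad\mathbb E\,\#\{i:a_i<v_i^*-s\}\le3\gamma m+2d.$$

*Proof.* Put $g_i(\theta)=\min\{\ell_i(\theta),\ell_i(\theta_0)+D\}$ and

$$K=\{c\in\mathbb R^m:\ c\le g(\theta)\text{ coordinatewise for some }\theta\in\Theta\}.$$

The set $K$ is closed and convex, and it contains $v^*=g(\theta^*)$.

**Step 1: confining the overestimates.** Given $c\in K$, set

$$t_i=\ell_i(\theta_0)+\lfloor c_i-\ell_i(\theta_0)\rfloor-1\quad\text{if }c_i\ge\ell_i(\theta_0),$$

and $t_i=-\infty$ otherwise. Lemma 1 applies and returns a set $I(c)$. The point $\tilde\theta=\theta[I(c),t]$ is canonical for a menu of at most $D+1$ functions $\ell(\theta_0,\cdot)+j$, and this menu does not depend on $c$.

Since $c_i\le\ell_i(\theta_0)+D$, we have $(c_i-v_i^*)_+\le(c_i-\ell_i(\theta^*))_+$. If $t_i$ is finite, then $c_i\le t_i+2\le\ell_i(\tilde\theta)+3$. Otherwise $c_i<\ell_i(\theta_0)$. Therefore, simultaneously for all $c\in K$,

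$$\sum_{i\notin I(c)}(c_i-v_i^*)_+\le W':=3m+W+\sum_i(-\Delta_{\theta_0}(z_i))_+, \tag{2}$$

with $W$ as in Lemma 2(a).

Here $\log N=O(m\log D)$, and the exponential of the last sum in (2) has mean at most $2^m$. By Cauchy–Schwarz, $\mathbb Ee^{W'/2}\le e^{\Lambda/2}/D$ once $C_1$ is large enough. Consequently

$$\mathbb EW'\le\Lambda,\qquad\Pr(W'>\Lambda)\le1/D\le\gamma.$$

**Step 2: the algorithm.** Run the central-cut ellipsoid method in $\mathbb R^m$. Start from the ball of radius $2B\sqrt m+1$ around $(\ell_i(\theta_0))_i$, which contains the unit ball around $v^*$. At the current center $x$, do the following.

1. Find $c\in K$ with $\|c-v^*\|^2\le\|x-v^*\|^2+1$, by approximately projecting $x$ onto $K$.
2. Find $v\in K$ that maximizes $F(v)=\sum_{i\notin I(c)}\min\{v_i-c_i,s\}$ to within $1$.
3. Put $u_i=\min\{(v_i-c_i)_+,s\}$ for $i\notin I(v)$, and $u_i=0$ for $i\in I(v)$.
4. If $\sum_iu_i\le\gamma sm$, stop. Output $a_i=c_i$ for $i\notin I(c)$ and $a_i=-\infty$ for $i\in I(c)$.
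5. Otherwise put $w=c+u$ and keep the halfspace $\{y:\langle w-x,y-x\rangle\ge0\}$.

If $w=x$, or if the ellipsoid's volume falls below that of the unit ball, abort and output $-\infty$ everywhere. There are thus $O(m^2\log(Bm))$ iterations.

Both optimizations are convex programs over $\Theta$. For item 1, minimize $\|(x-g(\theta))_+\|^2$ and take $c=\min\{x,g(\theta)\}$. Objective error $\tau$ places $c$ within $\sqrt\tau$ of the exact projection, which is no farther from $v^*$ than $x$ is. Hence $\tau=2^{-\mathrm{poly}(m,\log B)}$ suffices. For item 2, maximize the concave function $F(g(\theta))$.

**Step 3: the cuts are valid.** Assume $W'\le\Lambda$ and suppose item 5 is reached. Then

$$\|u\|^2\ge\frac1m\Big(\sum_iu_i\Big)^2>\gamma^2s^2m=4s\Lambda.$$

Applying (2) to $v$ gives

$$\langle u,v^*-c\rangle=\langle u,v-c\rangle+\langle u,v^*-v\rangle\ge\|u\|^2-s\Lambda.$$

It follows that

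$$\|w-v^*\|^2\le\|c-v^*\|^2-\|u\|^2+2s\Lambda\le\|x-v^*\|^2-1.$$

So $w\ne x$, and

$$2\langle w-x,v^*-x\rangle\ge\|w-x\|^2+1\ge2\|w-x\|.$$

The halfspace we keep therefore contains the whole unit ball around $v^*$. Hence the algorithm does not abort.

**Step 4: the output is accurate.** Still assume $W'\le\Lambda$. When the algorithm stops,

$$F(v^*)\le F(v)+1\le\gamma sm+ds+1.$$

Applying (2) to $c$ gives

$$F(v^*)\ge s\cdot\#\{i\notin I(c):v_i^*-c_i>s\}-\Lambda.$$

This count is thus at most $2\gamma m+d$. The indices in $I(c)$ add at most $d$, and the event $W'>\Lambda$ adds at most $\gamma m$ in expectation. This proves the second bound of the lemma.

The first bound holds because every possible output has $\sum_i(a_i-v_i^*)_+\le W'$, by (2). ∎

These estimates concern only the sample, and a parameter that attains them need not generalize. We next turn them into a function of a new point, and then fit a parameter to that function.

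**Lemma 4.** There is an absolute constant $C_2$ such that, for $m\ge2d$, an efficient algorithm uses $2m$ samples and returns $\theta_1\in\Theta$ with

$$\mathbb E\,\mathrm{Cov}_{C_2\log^3D}(\theta_1)\le\mathrm{Cov}_D(\theta_0)+C_2\Big(\frac1{\log D}+\sqrt{d/m}\Big).$$

*Proof.* Draw $z_1,\dots,z_m$ and a uniform index $J\in[m]$. For any $z$, let $a(z)$ be the $J$-th output of Lemma 3 when $z_J$ is replaced by $z$. If $z\sim P$ is fresh, the modified sample is i.i.d. and independent of $J$. Averaging over all of this randomness,

$$\mathbb E(a(z)-v^*(z))_+\le\Lambda/m,\qquad\Pr(a(z)<v^*(z)-s)\le3\gamma+2d/m. \tag{3}$$

Draw a second sample $z'_1,\dots,z'_m$ and compute each $a(z_i')$. Find $\bar\theta\in\Theta$ that minimizes the convex function

$$\sum_i\big(a(z_i')-\ell(\theta,z_i')\big)_+$$

to within $1$. Comparing with $\theta^*$ and using (3), the value at $\bar\theta$ has expectation at most $\Lambda+1$. So the set $E=\{i:\ell(\bar\theta,z_i')<a(z_i')-s\}$ has expected size at most $(\Lambda+1)/s\le\gamma m$.

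Apply Lemma 1 to the second sample, with $t_i=-\infty$ on $E$ and $t_i=a(z_i')-s-1$ elsewhere. Let $\tilde\theta=\theta[I,t]$, and return the computed point $\theta_1$ within $1/B$ of it.

Conditional on the first sample and $J$, the point $\tilde\theta$ is canonical for the menu consisting of the single function $a-s-1$. Call $(\theta,z)$ bad if $\ell(\theta,z)<a(z)-s-2$. Only indices in $E$ can be bad for $\tilde\theta$. By Lemma 2(b), a fresh $z$ is bad for $\tilde\theta$ with probability at most

$$4\gamma+4(d/m)\log(em/d).$$

Suppose $z$ is not bad, $a(z)\ge v^*(z)-s$, and $\Delta_{\theta_0}(z)\le D$. Then

$$\ell(\theta_1,z)\ge a(z)-s-3\ge\ell(\theta^*,z)-2s-3.$$

Adding the three failure probabilities proves the lemma. ∎

Iterating Lemma 4 from $D=B$ takes $O(\log^*B)$ rounds. To remove this last dependence on $B$, we use exhaustive search when $\log B$ is large enough to pay for it.

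**Lemma 5.** There is an absolute constant $D_1$ such that an algorithm using $O(d)$ samples and time $D^{O(d)}\mathrm{poly}(\log B)$ returns $\theta_1\in\Theta$ with

$$\mathbb E\,\mathrm{Cov}_{D_1}(\theta_1)\le\mathrm{Cov}_D(\theta_0)+1/100.$$

*Proof.* Let $q\ge3$ be a large integer constant and put $m=qd$. Define $K$ as before, now allowing entries $-\infty$, and let

$$M=\max_{c\in K}\#\{i:c_i\ge v_i^*+q\}.$$

Fix $c\in K$. On the indices being counted, $v_i^*=\ell_i(\theta^*)$. Apply Lemma 1 with $t_i=\ell_i(\theta^*)+q-1$ on those indices and $-\infty$ elsewhere; this is only for the analysis. It gives a point that is canonical for a one-function menu and has $-\Delta\ge q-2$ on all of those indices. Thus $M\le d+W/(q-2)$. Lemma 2(a) gives $\mathbb EW\le2m$, so $\mathbb EM=O(m/q)$.

Consider the grid of vectors $c$ with

$$c_i-\ell_i(\theta_0)\in\{-\infty\}\cup(\mathbb Z\cap[-q,D]).$$

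It has $D^{O(d)}$ elements. For each one, maximize $\min_i(g_i(\theta)-c_i)$ to within $1$, and retain $c$ if the value found is nonnegative. The retained set $G$ lies in $K$ and contains every grid vector $c$ with $c+\mathbf 1\in K$. Choose $a\in G$ to minimize

$$\mathrm{score}(c)=\max_{v\in G}\#\{i:v_i>c_i+q+2\}.$$

Let $c^\circ\in G$ be $v^*-\mathbf 1$ rounded down to the grid. Then $c_i^\circ>v_i^*-2$ unless $\Delta_{\theta_0}(z_i)<1-q$. The number $M_0$ of these exceptions has mean at most $me^{1-q}$. We have

$$\mathrm{score}(a)\le\mathrm{score}(c^\circ)\le M+M_0.$$

Taking $v=c^\circ$ in the score of $a$ shows that $a_i\ge v_i^*-q-4$ for all but $M+2M_0$ indices. Also $a_i<v_i^*+q$ for all but $M$ indices. So $|a_i-v_i^*|\le q+4$ outside a set of expected size $O(m/q)$.

Define $a(z)$ by insertion, as in Lemma 4, and draw a second sample. The true parameter satisfies $\ell(\theta^*,z_i')\ge a(z_i')-q-4$ for all but $O(m/q)$ indices in expectation. By solving one convex program to within $1$ for each of the $2^m$ subsets, we find $\bar\theta$ with $\ell(\bar\theta,z_i')\ge a(z_i')-q-5$ for at least as many indices.

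The rest of the proof of Lemma 4 now applies with $q+5$ in place of $s$. It gives $D_1=2q+13$, with additional failure probability $O((\log q)/q)$. This is at most $1/100$ for large $q$. ∎

*Proof of Theorem 1.* Put $f(D)=C_2\log^3D$. Fix a constant $D_*\ge D_1$ such that $2C_2/\log D_*\le1/100$, and such that $f(D)\le\sqrt D$ and $f(f(D))\le\log D$ whenever $D>D_*$. Let

$$L=2\log^*d+6,\qquad m=\lceil(100C_2L)^2d\rceil.$$

Start from $\theta_0=0$ and $D=B$, for which $\mathrm{Cov}_D(\theta_0)=0$. Apply Lemma 4 repeatedly, each time replacing $D$ by $f(D)$. Stop when $D\le D_*$ or after $L$ rounds. If $D$ is still larger than $D_*$, finish with Lemma 5.

We check that this last call takes polynomial time. Two rounds reduce $D$ to at most $\log D$. If $B\le\exp\exp\exp d$, then $\log^*B\le\log^*d+3$, so $L$ rounds suffice and the call is not made. Otherwise $y=\log\log\log B$ exceeds $d$. At least six rounds precede the call, so $D\le y$ and

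$$D^{O(d)}\le y^{O(y)}\le\exp(O(e^y))=(\log B)^{O(1)}.$$

The procedure uses $O(Lm)=O(d(\log^*d)^3)$ samples. Since $\log D$ at least halves in each round, the terms $C_2/\log D$ sum to at most $1/100$. The terms $C_2\sqrt{d/m}$ also sum to at most $1/100$, by the choice of $m$. The output therefore has $\mathbb E\,\mathrm{Cov}_{D_*}\le3/100$. By Markov's inequality, it has $\mathrm{Cov}_{D_*}\le1/5$ with probability at least $0.85$.

To boost the confidence, make $\lceil\log(2/\delta)\rceil$ independent runs. With probability at least $1-\delta/2$, some output $\theta^\circ$ has $\mathrm{Cov}_{D_*}(\theta^\circ)\le1/5$. For each pair of outputs, estimate

$$p(\theta,\theta')=P\big(\ell(\theta',z)>\ell(\theta,z)+D_*+5\big).$$

By Hoeffding's inequality, $O(\log(1/\delta))$ fresh samples make all estimates accurate to $0.02$ with probability at least $1-\delta/2$. Return the output $\hat\theta$ with the smallest estimated value of $\max_{\theta'}p(\theta,\theta')$.

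For every $\theta'$,

$$p(\theta^\circ,\theta')\le1/5+P(\Delta_{\theta'}<-5)\le1/5+e^{-5}<0.21.$$

Thus $p(\hat\theta,\theta^\circ)\le0.25$, and $\mathrm{Cov}_{2D_*+5}(\hat\theta)\le0.25+0.2<1/2$. ∎

## 4 Learning in Hellinger Distance

**Theorem 2 (restated).** An efficient algorithm finds $\hat\theta$ with $h(P,P_{\hat\theta})\le\epsilon$, with probability at least $1-\delta$, from $O(d(\log^*d)^3\log(1/\delta)/\epsilon^2)$ samples.

*Proof.* Group the samples into blocks of size $b$, and treat each block as one observation. The distributions $P_\theta^{\otimes b}$ form a concave likelihood model of dimension $d$ and scale $bB$.

Theorem 1 uses $O(d(\log^*d)^3\log(1/\delta))$ blocks. With probability at least $1-\delta$, it returns $\hat\theta$ whose deficit $\Delta$ on a fresh block is at most $C$ with probability at least $1/2$. Hellinger affinity is multiplicative, so

$$e^{-b\,h^2(P,P_{\hat\theta})}\ge\big(1-h^2(P,P_{\hat\theta})\big)^b=\mathbb E\,e^{-\Delta/2}\ge\tfrac12e^{-C/2}.$$

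Taking $b=\lceil(C/2+\log2)/\epsilon^2\rceil$ proves the theorem. ∎

### 4.1 Example Models

In these examples the weights have norm at most $R$ and the features have norm at most $F$. We rescale the weights to the unit ball.

**Logistic and softmax regression.** Here

$$\ell(\theta,(x,y))=\langle\theta,\phi(x,y)\rangle-\log\sum_{y'}e^{\langle\theta,\phi(x,y')\rangle}.$$

This is concave, and $B=\max\{3,2RF\}$. The measure $\mu$ is the law of $x$ times counting measure.

**Autoregressive linear models.** The log-likelihood of (1) is a sum of $H$ softmax terms, so $B=\max\{3,2HRF\}$. One oracle call takes $O(H|\mathcal A|d)$ elementary operations.

**Linear softmax policies.** For a trajectory $z=(x_1,y_1,\dots,x_H,y_H)$ of states and actions, take $\ell(\theta,z)=\sum_j\log\pi_\theta(y_j\mid x_j)$. The initial distribution and the transitions do not depend on $\theta$, so they are part of $\mu$. The scale is again $\max\{3,2HRF\}$.

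## 5 Application: Next-Token Prediction and Imitation Learning

Next-token prediction and behavior cloning with the logarithmic loss both compute the maximum likelihood estimate over whole trajectories [9]. We compare them with Theorem 2.

### 5.1 Our Results

**Corollary 1.** Suppose trajectories come from model (1), or from a linear softmax expert in an unknown Markov decision process. From $n=O(d(\log^*d)^3\log(1/\delta)/\epsilon^2)$ trajectories, one can find a policy in the same class in time $\mathrm{poly}(n,H,|\mathcal A|,\log(2+RF))$. With probability at least $1-\delta$, its expected reward is within $\sqrt2\,\epsilon$ of the expert's, simultaneously for all trajectory rewards in $[0,1]$.

*Proof.* Apply Theorem 2 to the examples of Section 4.1. Total variation distance is at most $\sqrt2\,h$. ∎

### 5.2 A Lower Bound for Maximum Likelihood

We construct a rare prompt whose response acts as a binary search over directions in the plane. A single such response lets the likelihood gain $\Omega(H)$ by moving away from the truth.

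*Proof of Theorem 3.* Let $\Theta=[-1,1]^d$, $\theta^*=0$ and $k=\lfloor d/2\rfloor$. Group $2k$ of the coordinates into pairs $(\alpha_g,\beta_g)$, and put

$$\omega^2=\min\{1,kH/(1000n)\}.$$

Tokens are $\pm1$. A token with logit $x$ equals $y$ with probability $\sigma(yx)$, where $\sigma$ is the sigmoid. Each pair $g$ has two prompts.

- The *rare* prompt has probability $1/(2n)$. Token $j$ has logit $2^j(\alpha_g-\beta_g\xi_j)/\omega$, where $\xi_j=\sum_{l<j}y_l2^{-l}$.
- The *common* prompt has probability $1/k-1/(2n)\ge1/(2k)$. Its first token has logit $\beta_g$, and the other tokens have logit $0$.

After rescaling $\Theta$ into the unit ball, $\log B=O(H+\log n)$. Under $\theta^*$, all tokens are independent fair signs.

Let $E_g$ be the event that all of the following hold.

1. The rare prompt of $g$ occurs exactly once.
2. Its response has $y_H\ne y_{H-1}$, and $y_{j+1}=y_j$ for at least $H/4$ indices $j$.
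3. The common prompt of $g$ occurs at most $100n/k$ times, and the sum $S$ of its first tokens has $|S|\le10\sqrt{n/k}$.

Condition 1 has probability at least $1/4$. Given it, condition 2 has probability at least $1/4$ for $H\ge4$, because the products $y_jy_{j+1}$ are independent fair signs. Condition 3 fails with probability at most $2/100$, by the Markov and Chebyshev inequalities. Hence $\Pr(E_g)\ge1/25$.

The log-likelihood separates over pairs. Fix $g$, assume $E_g$, and drop the subscript. Define

$$\alpha'=\alpha-\beta\xi_{H+1},\qquad\rho_j=1+\sum_{j<l\le H}y_jy_l2^{j-l}.$$

Then $0<\rho_j<2$, and $\rho_j\ge1$ when $y_{j+1}=y_j$. With $\lambda(x)=\log(2\sigma(x))$, the log-likelihood ratio of this pair against $0$ is

$$\Phi(\alpha,\beta)=\sum_{j=1}^H\lambda\!\left(\frac{y_j2^j\alpha'+\beta\rho_j}{\omega}\right)+\sum_{\text{common}}\lambda(y\beta).$$

The function $\lambda$ is increasing and $1$-Lipschitz, with $\lambda(0)=0$ and $\lambda(1)>1/3$. It also satisfies

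$$x/2-x^2/8\le\lambda(x)\le\min\{x/2,\ \log2,\ \log2+x\}.$$

**Case 1: $\alpha'=0$ and $\beta=\omega$.** This point is feasible. Since $n\omega^2/k\le H/1000$,

$$\Phi\ge\frac H{12}-\frac{|S|\omega}2-\frac{100n\omega^2}{8k}\ge\frac H{12}-\sqrt H-\frac H{80}.$$

**Case 2: $|\beta|\le\omega/100$.** Deleting the terms $\beta\rho_j$ changes the first sum by at most $H/50$. Put $x=2^H|\alpha'|/\omega$. After the deletion, term $j$ is at most

$$\min\{\log2,\ 2^{j-H}x/2\}\le\sqrt{2^{j-H}x}.$$

Since $y_H\neq y_{H-1}$, one of the last two terms is at most $\log2-x/2$. Their total is therefore at most $1+4\sqrt x-x/2\le9$. The sum over common prompts is at most $|S\beta|/2\le\sqrt H$. Thus

$$\Phi\le9+H/50+\sqrt H.$$

For $H\ge H_0$, the value in Case 1 exceeds every value in Case 2. So on $E_g$ every maximizer has $|\hat\beta_g|>\omega/100$. The common prompt of $g$ then contributes $\Omega(\omega^2/k)$ to $h^2(P,P_{\hat\theta})$.

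The fraction of pairs for which $E_g$ holds lies in $[0,1]$ and has mean at least $1/25$. It is therefore at least $1/50$ with probability at least $1/50$. In that case $h^2(P,P_{\hat\theta})=\Omega(\omega^2)$. ∎

### 5.3 Conclusions and Future Work

For well-specified concave likelihood models, the scale of the model needs to affect only the running time. Two gaps remain in the sample bound. We do not know whether an efficient learner can avoid the factor $(\log^*d)^3$, or whether its dependence on $\log(1/\delta)$ can be made additive. Our constants and polynomial running time are large, so a practical version would also be of interest.

Well-specification is used in Lemma 2(a). Some such assumption appears necessary: under a cryptographic assumption, no efficient learner achieves a constant approximation factor for misspecified autoregressive linear models [16].
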